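# Learning the Ideal Ranking from One Deployment of Adjacent Swaps on Regular Result Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly swapping neighboring search results gives preferences free of presentation bias, but only between neighbors. We show that such preferences can nevertheless determine the whole ranking. We assume that, given a hidden query variable, the results at different positions are independent and their relevance distributions are *regular*. Regularity follows from a monotone likelihood ratio or from bounded density ratios. We prove that the error of any scoring function on distant pairs is then controlled by its error on neighbors. Hence error minimization on the FairPairs logs of one fixed ranker converges to the ideal ranking, over any class of finite VC dimension that contains it. No result is ever moved by more than one rank.

We also determine the price of being minimally invasive. Let $\mathcal H$ be a finite class of regular functions containing the ideal one, and let swapping two neighbors change the click probability by at least $\gamma$. For a fixed regularity constant, randomization that ignores the content of the page and moves results fewer than $2h$ ranks reaches Kendall error $\epsilon$ after

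$$\Theta\left(\frac{\log|\mathcal H|}{\gamma^2}\left(\frac1\epsilon+\frac1{h\epsilon^2}\right)\right)$$

queries in the worst case. This holds for every page length that is a multiple of $h$ and at least $12h$.

## Introduction

A search engine that learns from clicks must separate the effect of relevance from that of position. Radlinski and Joachims (2006) showed that a very mild experiment does this. Their FairPairs algorithm swaps neighboring results at random, and the clicks then favor the more relevant result of each pair. No formula for user behavior is required.

Their convergence theorem needs much more than this mild experiment. It requires data on *every* pair of documents, which they suggest obtaining by inserting random documents. They leave better exploration strategies as an open question. The obstacle looks fundamental. If the second result is worse than both the first and the third, no number of adjacent swaps compares the first with the third.

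In this paper we show that, when a ranking function is learned across queries, further exploration can be unnecessary. The results that appear in second position on other pages cover a range of relevance values, so they can serve as a common scale for the first and third positions. A scoring function that orders neighbors correctly must respect this scale.

The difficulty is to carry the scale down a long page. Every step has errors, and the relevance distributions at the two ends may not overlap. We do so for pages whose results are conditionally independent and satisfy a regularity condition. Write $D_{ij}$ for the probability that a scoring function misorders the results at positions $i$ and $j$. We prove

$$D_{ij}\lesssim\sum_{k=i}^{j-1}\sqrt{D_{k,k+1}}\qquad\text{and}\qquad D_{ij}\lesssim\Big(\sum_{k=i}^{j-1}D_{k,k+1}\Big)^{1/2}.$$

The first inequality holds for every scoring function. The second holds for functions that are themselves regular.

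The first shows that the original procedure, FairPairs followed by error minimization, converges without inserted documents or redeployment. The second gives the sample complexity stated in the abstract, for which we prove a matching lower bound. For finite regular classes, adjacent swaps thus cost a worst-case factor of $1/\epsilon$ over unrestricted experiments. Moving results by about $1/\epsilon$ ranks removes this factor. Finally, we show that regularity cannot be replaced by stochastic dominance.

## Alternatives to Local Randomization

Earlier work relates distant positions in three main ways.

The first is to assume a click model. Propensity weighting learns from a single log when position rescales the click probability (Joachims, Swaminathan, & Schnabel 2017), and it extends to affine models (Vardasbi, Oosterhuis, & de Rijke 2020). Oosterhuis (2022) proved that estimators of this form cannot be consistent beyond affine models. Model-free importance weighting instead requires the logs to cover the rankings being evaluated (Sachdeva, Su, & Joachims 2020). We need neither affine clicks nor such coverage. Our additional assumption concerns the result lists, and we recover orders rather than relevance values.

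The second is to keep changing the ranking. Raman et al. (2013) combine FairPairs with online updates. TopRank (Lattimore *et al.* 2018) and BubbleRank (Li *et al.* 2019) handle broad families of click models. All of these may move a result far from its original position while they are still learning.

The third is to assume a parametric comparison model, under which local comparisons can be added along a path (Chen 2023). Without one, Pananjady et al. (2017) show that comparisons along a path of fixed items do not permit consistent estimation in the worst case. Pooling over queries is what avoids their obstruction.

Several ideas in our analysis have precedents. Our inequalities establish a transfer exponent in the sense of Hanneke and Kpotufe (2019). Chaining local variation to identify a global function appears in econometrics (Torgovitsky 2015). We also use standard tools: averaging over paths (Diaconis & Stroock 1991), estimation by pairwise tests (Birgé 2006), fast rates under bounded noise (Massart & Nédélec 2006), and Assouad's method (Yu 1997). To our knowledge, the two inequalities and the resulting sample complexity are new.

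## Regular Result Lists

Each query produces a *page* $(x_1,\dots,x_n)$. Here $x_k$ is the feature vector of the result that a fixed production ranker puts at position $k$. Features may include the query and the position $k$. Pages are drawn independently from one distribution.

A *scoring function* maps feature vectors to real numbers. The true relevance $r$ is one such function, and sorting by it gives the ideal ranking. For all functions considered, ties on a page have probability zero. We take measurability for granted.

Given $f$, two results $x,x'$ *conflict* if $(f(x)-f(x'))(r(x)-r(x'))\le0$. The Kendall error $\mathrm{err}(f)$ is the probability that a uniformly random pair of results on a random page conflict.

We model the results on a page as independent given a hidden variable $z$. This variable may have any distribution and need never repeat.

**Definition 1 (Regularity).** *Let $Q_k$ be the law of $f(x_k)$ given $z$, and let $\kappa\ge1$. The function $f$ is $\kappa$-regular if, for almost every $z$, these laws have no atoms and, for all $i<j$ and $-\infty\le s<t\le\infty$,*

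$$Q_i(s,t)\,Q_j(s,\infty)\le\kappa\,Q_j(s,t),\tag{1}$$

$$Q_j(s,t)\,Q_i(-\infty,t)\le\kappa\,Q_i(s,t).\tag{2}$$

Regularity rules out holes. By (1), a lower position that often exceeds some range of values cannot skip that range if it is common at a higher position. Condition (2) is the mirror image. Taking $s=-\infty$ in (1) and $t=\infty$ in (2) gives, for $i<j$,

$$Q_i(-\infty,t)\le\kappa\,Q_j(-\infty,t),\qquad Q_j(t,\infty)\le\kappa\,Q_i(t,\infty).\tag{3}$$

There are two simple sufficient conditions. One is that all density ratios $dQ_i/dQ_j$ are at most $\kappa$. The other, which gives $\kappa=1$, is a monotone likelihood ratio: $Q_i(I)Q_j(J)\le Q_i(J)Q_j(I)$ whenever $i<j$ and the interval $I$ lies below the interval $J$. To obtain (1), take $I=(s,t)$ and $J=(t,\infty)$, and add $Q_i(I)Q_j(I)$ to both sides. Condition (2) is obtained likewise.

For example, suppose that given the query, candidates are drawn independently from one distribution with continuous relevance. Suppose the production score is an increasing function of relevance plus independent noise with a log-concave density. Let $z$ consist of the query and the sorted scores. Then the top $n$ results are independent given $z$, and their relevance laws have a monotone likelihood ratio. Similarly, with Gaussian features and a linear production score, every linear function whose correlation with that score lies in $[0,1)$ is 1-regular.

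## Local Randomization

FairPairs groups a page as $(x_1,x_2),(x_3,x_4),\dots$ or as $x_1,(x_2,x_3),\dots$ and shuffles each group. To measure the value of larger moves, we replace each position by a cell of $h$ positions. We take $n=Mh$ for an integer $M\ge2$. Table 1 gives the design. It moves every result fewer than $2h$ ranks, and for $h=1$ it is FairPairs.

1. Divide the page into $M$ cells of $h$ consecutive positions.
2. With equal probability, join cells $(1,2),(3,4),\dots$ or cells $(2,3),(4,5),\dots$ into blocks. Leftover cells stay in place.
3. Shuffle each block uniformly and independently, and display the page.
4. Within each block, the results in the first two slots form a *compared pair*, as do those in the next two, and so on.
5. Count a click on the lower slot of a compared pair as a vote for that result over its partner.

Table 1: Local randomization with cell size $h$.

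We study two learners over a class $\mathcal H$, given $N$ logged pages. Let $A_t(f,g)$ be the set of compared pairs on page $t$ that $f$ and $g$ order differently. Let $V_t(f,g)$ be the number of votes in these pairs that agree with $f$, minus the number that agree with $g$. Both learners return

$$\hat f\in\arg\min_{f\in\mathcal H}\ \max_{g\in\mathcal H}\ S(g,f).$$

For *error minimization*, $S(f,g)=\sum_tV_t(f,g)/n$, so $\hat f$ simply violates the fewest votes. For the *normalized learner*, $S(f,g)=\sum_tV_t(f,g)/|A_t(f,g)|$, with $0/0=0$. Normalizing limits the influence of one page, whose clicks may be strongly dependent.

## Theoretical Analysis

We now state our two assumptions and prove that errors on neighbors control all other errors.

**Assumption 1 (Fair Clicks).** *Take any display of a page and any two adjacent slots. The lower slot is more likely to be clicked when it holds the more relevant of their two results than when these results are exchanged.*

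This is the inequality that Radlinski and Joachims (2006) derive from their assumptions in proving their Theorem 1. Clicks may otherwise depend on the whole page, and on each other, in any way. Different queries are independent. The *gap* of a page is the smallest of these differences in click probability. Let $\nu(\gamma)$ be the probability that the gap is below $\gamma$. A page has finitely many displays, so $\nu(\gamma)\to0$ as $\gamma\to0$.

**Assumption 2 (Regular Lists).** *The results on a page are independent given $z$, and $r$ is $\kappa$-regular.*

For the rest of this section we condition on $z$. Let $P_k$ be the law of $r(x_k)$ and $F_k$ its distribution function. For a given $f$, let $D_{ij}$ be the probability that $x_i$ and $x_j$ conflict, and put $D_k=D_{k,k+1}$.

The first lemma concerns a threshold that is moved slightly at each intermediate position. It shows that the total movement splits into two parts, one small under $P_i$ and one small under $P_j$.

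**Lemma 1.** *Under Assumption 2, let $t_i,\dots,t_{j-1}\in[-\infty,\infty]$, and let $I_k$ be the open interval between $t_{k-1}$ and $t_k$. If $\sum_{k=i+1}^{j-1}P_k(I_k)\le w\le1/(16\kappa^3)$, then for some $m$,*

$$|F_i(t_i)-F_i(t_m)|\le2\kappa w\qquad\text{and}\qquad|F_j(t_m)-F_j(t_{j-1})|\le4\kappa^2w.$$

*Proof.* Let $m$ be the least index in $\{i,\dots,j-2\}$ with $F_{m+1}(t_m)>1/2$, or $m=j-1$ if there is none. For $i<k\le m$, at least half of $P_k$ lies above the lower end of $I_k$. So (1) gives $P_i(I_k)\le2\kappa P_k(I_k)$. Summing proves the first bound.

The second bound is trivial if $m=j-1$. Otherwise we show by induction on $l=m+1,\dots,j$ that

$$|F_l(t_m)-F_l(t_{l-1})|\le4\kappa^2w\qquad\text{and}\qquad F_l(t_{l-1})\ge\frac1{4\kappa}.$$

For $m<k<l$, the induction hypothesis puts $P_k$-mass at least $1/(4\kappa)$ below the upper end of $I_k$. So (2) gives $P_l(I_k)\le4\kappa^2P_k(I_k)$, and summing gives the first claim. By (3), $F_l(t_m)\ge F_{m+1}(t_m)/\kappa\ge1/(2\kappa)$. Since $4\kappa^2w\le1/(4\kappa)$, the second claim follows. □

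**Theorem 1.** *Under Assumption 2, every scoring function $f$ satisfies, for all $i<j$,*

$$D_{ij}\le32\kappa^3\sum_{k=i}^{j-1}\sqrt{D_k}.$$

*Proof.* Take any $\tau_k>\sqrt{D_k}$, and put $T=\sum_{k=i}^{j-1}\tau_k$ and $w=2T$. It suffices to prove $D_{ij}\le32\kappa^3T$. We may therefore assume $w\le1/(16\kappa^3)$.

Call a feature vector *good at $k$* if it conflicts with the random result $x_{k+1}$ with probability at most $\tau_k$. By Markov's inequality, $x_k$ fails to be good at $k$ with probability less than $\tau_k$.

Fix a vector $a$ that is good at $i$. We build a descending chain, starting from $c_i=a$ and $t_i=r(a)$. For $k=i+1,\dots,j-1$, let $w_k=\tau_{k-1}+\tau_k$.

- If $F_k(t_{k-1})\le w_k$, set $t_k$ and all later thresholds to $-\infty$, and stop.
- Otherwise choose $s$ with $P_k(s,t_{k-1})=w_k$. The probability that $x_k$ conflicts with $c_{k-1}$ or is not good at $k$ is less than $w_k$. So some $c_k$ with relevance in $(s,t_{k-1})$ is good at $k$ and has $f(c_k)<f(c_{k-1})$. Set $t_k=r(c_k)$.

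In all cases $P_k(I_k)\le w_k$, and $\sum_kw_k\le w$. Let $m$ be given by Lemma 1.

Now suppose that $b=x_j$ has $r(b)<r(a)$ but $f(b)\ge f(a)$. There are three cases.

1. If $r(b)<t_{j-1}$, then $c_{j-1}$ exists and $b$ conflicts with it. This has probability at most $\tau_{j-1}$.
2. The event $t_{j-1}\le r(b)\le t_m$ has probability at most $4\kappa^2w$.
3. If $t_m<r(b)<r(a)$, then $|F_i(r(a))-F_i(r(b))|\le2\kappa w$.

Lemma 1 does not depend on the direction of the chain. An ascending chain therefore treats $r(b)>r(a)$ with the same bounds.

Finally let $a=x_i$ be random. Since $F_i(r(a))$ is uniform and independent of $b$, the inequality in case 3 holds with probability at most $4\kappa w$. Altogether,

$$D_{ij}\le\tau_i+2\tau_{j-1}+8\kappa^2w+4\kappa w\le27\kappa^2T.\qquad\square$$

The sum of square roots is needed for general $f$. Let the relevances $u_k$ be independent and uniform on $[0,1]$, and let $f(x_k)=u_k-\mathbb 1[u_k<k/n]$. Up to a null set, positions $i<j$ conflict exactly when $i/n<u_i<u_j<j/n$. Thus $D_{ij}=(j-i)^2/(2n^2)$. So $\sum_kD_k<1/(2n)$, while $D_{1n}$ is close to $1/2$ for large $n$. This example is modeled on the compression waves of Michor and Mumford (2005).

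The scores in this example have a hole. If they have none, the dependence on the length of the chain disappears.

**Theorem 2.** *Under Assumption 2, every $\kappa$-regular scoring function $f$ satisfies, for all $i<j$,*

$$D_{ij}\le6\kappa^2\Big(\sum_{k=i}^{j-1}D_k\Big)^{1/2}.$$

*Proof.* We may assume $j\ge i+2$. Let $G_k$ be the distribution function of $f(x_k)$, and write $a=x_i$ and $b=x_j$. For $i<k<j$ define

$$X_k=G_k(f(a)),\qquad Y_k=F_k(r(b)),\qquad H_k=\{X_k>Y_k\}.$$

The event $H_k$ compares the score of $a$ with the relevance of $b$, using the quantiles of position $k$ as a common scale. If $a$ and $b$ conflict, then almost surely two consecutive events in the list

$$\{r(a)>r(b)\},\ H_{i+1},\ \dots,\ H_{j-1},\ \{f(a)>f(b)\}$$

differ, meaning that exactly one of them holds. We bound each step using three facts.

First, by (1) and (3) for $f$, the law of $X_k$ on $[0,1)$ has density at most $\kappa/(1-u)$ at $u$. By (2) and (3) for $r$, the law of $Y_k$ on $(0,1]$ has density at most $\kappa/v$ at $v$. The $X$'s are independent of the $Y$'s.

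Second, for any vector $x$ and position $l$,

$$|F_l(r(x))-G_l(f(x))|\le\Pr[x\text{ conflicts with }x_l].\tag{4}$$

Third, fix $\eta>0$. Let $E$ be the event that $F_i(r(a))$ and $G_i(f(a))$ are at least $\eta$, and that $F_j(r(b))$ and $G_j(f(b))$ are at most $1-\eta$. It fails with probability at most $4\eta$. Put $X'=F_{i+1}(r(a))$ and $Y'=G_{j-1}(f(b))$. By (3), on $E$ we have

$$X_k,X'\ge\eta/\kappa\qquad\text{and}\qquad Y_k,Y'\le1-\eta/\kappa.$$

In particular $X_k\ne Y_k$ almost surely on $E$.

*The end steps.* If the first two events differ, then $Y_{i+1}$ lies between $X'$ and $X_{i+1}$. This interval depends only on $a$, and by (4) its expected length is at most $D_i$. On $E$, the density of $Y_{i+1}$ over it is at most $\kappa^2/\eta$. So this step contributes at most $\kappa^2D_i/\eta$ on $E$. If the last two events differ, then $X_{j-1}$ lies between $Y'$ and $Y_{j-1}$. In the same way, this contributes at most $\kappa^2D_{j-1}/\eta$.

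*The middle steps.* Define $\phi=F_{k+1}\circ F_k^{-1}$ and $\psi=G_{k+1}\circ G_k^{-1}$ on $(0,1)$. These are the quantile functions of $F_{k+1}(r(x_k))$ and $G_{k+1}(f(x_k))$. The quantile coupling minimizes expected absolute difference, so (4) gives

$$\int_0^1|\phi-\psi|\le D_k.\tag{5}$$

Suppose that $E$ holds and that $H_k$ and $H_{k+1}$ differ. Then $X_l\le Y_l$ for some $l\in\{k,k+1\}$. Both $Y_l$ and $1-X_l$ are at least $\eta/\kappa$, and their sum is at least 1. Their product is therefore at least $\eta/(2\kappa)$. Changing one index by (3) gives

$$(1-X_k)\,Y_{k+1}\ge\frac{\eta}{2\kappa^2}.\tag{6}$$

In particular $0<X_k<1$. Since $G_k$ is flat at only countably many levels, we have $X_{k+1}=\psi(X_k)$ almost surely. Also, $X_k>Y_k$ implies $Y_{k+1}\le\phi(X_k)$, and $X_k<Y_k$ implies $Y_{k+1}\ge\phi(X_k)$. Hence $Y_{k+1}$ lies between $\phi(X_k)$ and $\psi(X_k)$.

By (5), this confines $(X_k,Y_{k+1})$ to a region of area at most $D_k$. Wherever (6) holds, its joint density is at most $2\kappa^4/\eta$. So this step contributes at most $2\kappa^4D_k/\eta$.

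Summing gives $D_{ij}\le4\eta+(2\kappa^4/\eta)\sum_kD_k$. The infimum over $\eta$ is $\sqrt{32}\,\kappa^2(\sum_kD_k)^{1/2}$. □

Regularity is preserved when positions are deleted. Both theorems therefore hold along any increasing chain of positions.

## Learning Convergence

Let $\ell(f)$ be the probability that, on a random page randomized as in Table 1, $f$ misorders at least one compared pair. We first bound the Kendall error by $\ell(f)$. We then show that clicks allow $\ell$ to be minimized.

**Lemma 2.** *Under Assumption 2, every $f$ satisfies*

$$\mathrm{err}(f)\le91\kappa^3\sqrt{n\,\ell(f)}/h+24\,\ell(f).$$

*If $f$ is $\kappa$-regular, then $\mathrm{err}(f)\le17\kappa^2\sqrt{\ell(f)/h}+24\,\ell(f)$.*

*Proof.* Both bounds are concave in $\ell=\ell(f)$, so it suffices to prove them given $z$. We may assume $\ell\le1/24$.

Call two positions *near* if they lie in the same cell or in adjacent cells. Let $\Sigma$ be the sum of $D_{kl}$ over near pairs, and put $q=1/(2h-1)$. Only near pairs are compared, and each is compared with probability at least $q/2$. Two distinct pairs can both be compared only if they are disjoint. The probability of this is at most $3q^2$, because it is $q^2$ for different blocks and $1/((2h-1)(2h-3))$ for one block.

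Let $W$ count the misordered compared pairs, and let $\mu=\mathbb EW\ge q\Sigma/2$. Disjoint pairs conflict independently, so $\mathbb EW(W-1)\le3q^2\Sigma^2\le12\mu^2$. By Cauchy–Schwarz, $\ell=\Pr[W>0]\ge\mu/(1+12\mu)$. Thus $\mu\le2\ell$ and $\Sigma\le8h\ell$.

Now choose $i<j$ uniformly. Join them by a chain with one uniformly random position from each cell strictly between theirs. The chain has at most $M$ links, all of them near pairs.

A given pair in cells $c$ and $c+1$ is a link with probability $c(M-c)/\binom n2$. A pair within one cell is a link with probability $1/\binom n2$. Both values are at most $1/h^2$. So the expected sum of $D_{kl}$ over the links is at most $\Sigma/h^2\le8\ell/h$.

Apply Theorem 1 along the chain, followed by Cauchy–Schwarz and Jensen's inequality. This gives $\mathrm{err}(f)\le32\kappa^3\sqrt{8M\ell/h}$. For regular $f$, Theorem 2 gives $\mathrm{err}(f)\le6\kappa^2\sqrt{8\ell/h}$. □

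If $\mathcal H$ is finite, put $\Pi=|\mathcal H|$. If instead the sets $\{(x,x'):f(x)>f(x')\}$, for $f\in\mathcal H$, have VC dimension $d$, put $\Pi=(Nn+1)^d$. By Sauer's lemma, $\Pi$ bounds the number of ways in which $\mathcal H$ orders the compared pairs of $2N$ pages.

Let $\alpha=\inf_{f\in\mathcal H}\ell(f)$, which is zero when $r\in\mathcal H$. For $\gamma,\delta\in(0,1)$ define

$$\beta=\frac{\log(2\Pi/\delta)}{\gamma^2N}+\nu(\gamma)+\frac\alpha\gamma.$$

Below, $C$ denotes an absolute constant.

**Lemma 3.** *Under Assumption 1, the normalized learner has $\ell(\hat f)\le C\beta$ with probability at least $1-\delta$. For error minimization the bound is $Cn\beta$.*

*Proof.* Fix $f^\circ\in\mathcal H$ with $\ell(f^\circ)\le\alpha+1/N$. Condition on the pages and on their unordered compared pairs. Call a page *wrong* if $f^\circ$ misorders one of its compared pairs, and *weak* if its gap is below $\gamma$. Let $N_1$ and $N_2$ count the wrong and the weak pages.

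Fix $f$, and let $Z_t$ be the term of page $t$ in $S(f^\circ,f)$. With $A_t=A_t(f^\circ,f)$, put $B_t(f)=\mathbb 1[A_t\neq\emptyset]$ for the normalized learner and $B_t(f)=|A_t|/n$ for error minimization. The $Z_t$ are independent, and $|Z_t|\le B_t\le1$.

Given the rest of the display, the two orders of a compared pair are equally likely. On a page that is not wrong, Assumption 1 therefore shows that $\mathbb EZ_t$ is at least $B_t$ times half the gap. Let $\lambda=\gamma/4$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get

$$\log\mathbb Ee^{-\lambda Z_t}\le-\lambda^2B_t+2\lambda\,\mathbb 1[\text{wrong}]+2\lambda^2\,\mathbb 1[\text{weak}].$$

By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every $f\in\mathcal H$ satisfies

$$S(f^\circ,f)\ge\lambda\sum_tB_t(f)-R,\qquad R=2N_1+2\lambda N_2+\frac{\log(4\Pi/\delta)}\lambda.$$

Since $S$ is antisymmetric, $\max_gS(g,f^\circ)\le R$. The choice of $\hat f$ then gives $S(f^\circ,\hat f)\le R$, so $\sum_tB_t(\hat f)\le2R/\lambda$. Hence $\hat f$ misorders a compared pair on at most $N_1+2R/\lambda$ logged pages. For error minimization the count is at most $N_1+2nR/\lambda$.

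Now remove the conditioning. Each of the following holds with probability at least $1-\delta/4$:

- $N_1\le2N\ell(f^\circ)+\log(4/\delta)$, by Chernoff's bound.
- $N_2\le2N\nu(\gamma)+\log(4/\delta)$, likewise.
- $\ell(f)\le2\hat\ell(f)+(4/N)\log(16\Pi/\delta)$ for all $f\in\mathcal H$, where $\hat\ell$ is the empirical frequency.

The last follows from Vapnik's relative deviation inequality (Anthony & Shawe-Taylor 1993). It states that, for a family of events with at most $\Pi$ patterns on $2N$ points, the probability that some event has $\ell-\hat\ell>s\sqrt\ell$ is at most $4\Pi e^{-Ns^2/4}$. Substituting proves the lemma. □

Combining the two lemmas gives our main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $N$ pages of one fixed ranker be randomized as in Table 1. Each of the following holds with probability at least $1-\delta$.*

*(a) Error minimization has $\mathrm{err}(\hat f)\le C(\kappa^3n\sqrt\beta/h+n\beta)$.*

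*(b) The normalized learner has $\mathrm{err}(\hat f)\le C(\kappa^3\sqrt{n\beta}/h+\beta)$.*

*(c) If every member of $\mathcal H$ is $\kappa$-regular, the normalized learner has $\mathrm{err}(\hat f)\le C(\kappa^2\sqrt{\beta/h}+\beta)$.*

*Proof.* Insert the bounds of Lemma 3 into Lemma 2. □

Neither learner uses $\gamma$, $\kappa$, $\delta$ or $z$. In particular, we may let $\gamma$ tend to zero slowly with $N$. If $r\in\mathcal H$ and the VC dimension is finite, then $\beta\to0$. Part (a) with $h=1$ thus shows that error minimization on FairPairs logs has Kendall error tending to zero in probability, even without a uniform gap.

Suppose next that $\mathcal H$ is finite, regular and contains $r$, and that all gaps are at least $\gamma$. Integrating part (c) over $\delta$ shows that expected error $\epsilon$ is reached with

$$N=O\left(\frac{\log(2|\mathcal H|)}{\gamma^2}\left(\frac1\epsilon+\frac{\kappa^4}{h\epsilon^2}\right)\right).\tag{7}$$

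## Lower Bounds

We now show that (7) is optimal for fixed $\kappa$. Call a design *$h$-local* if it moves every result fewer than $2h$ ranks from its production position. Its choice of permutation may depend on all earlier logs. Call it *blind* if this choice does not depend on the current page.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge12h$, $d\ge1$, $0<\gamma\le1/2$ and $0<\epsilon\le c$. There are a page distribution, a class $\mathcal H$ of $2^d$ functions that are 1-regular, and users with gap $\gamma$ for each $r\in\mathcal H$, such that every blind $h$-local design and every learner need*

$$N\ge c\,\frac d{\gamma^2}\left(\frac1\epsilon+\frac1{h\epsilon^2}\right)$$

*to reach expected error $\epsilon$ for all $r\in\mathcal H$. This holds even if the page distribution is known. For $h$-local designs that are not blind, the statement holds with $h^2$ in place of $h$ in the bound. For unrestricted designs it holds with the first term alone.*

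*Proof.* We give one construction for each term, and use whichever gives the larger bound. In both, the features of $x_k$ are $(z,k,u_k)$, where the $u_k$ are independent and uniform on $[0,1]$. The class is indexed by $\theta\in\{0,1\}^d$. The bit $\theta_z$ selects one of two versions of relevance for pages of type $z\in\{1,\dots,d\}$.

We use Assouad's argument. Suppose that, for each such $z$, the probability that a page has type $z$ and its two versions order a random pair differently is at least $p/d$. Then the errors of any output on type $z$, under the two versions, sum to at least $p/d$. Suppose also that flipping one bit changes the law of the logs by Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$, so the expected error averaged over $\theta$ is at least $p/4$.

We also use that coins with biases $(1+\gamma)/2$ and $(1-\gamma)/2$ have divergence at most $4\gamma^2$.

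*The first term.* Let $\eta=8\epsilon$. With probability $1-\eta$ let $z=0$, and otherwise let $z$ be uniform on $\{1,\dots,d\}$. Relevance is $u_k$ if $z=0$ or $\theta_z=1$, and $-u_k$ otherwise. All positions have the same relevance law, so these functions are 1-regular. Here $p=\eta$.

The user tosses one coin per page. With probability $(1+\gamma)/2$ they click exactly the results that are more relevant than the one displayed just above. Otherwise they click exactly those that are less relevant than it. The gap is $\gamma$.

Under any design, flipping a bit gives divergence at most $4\gamma^2N\eta/d$. Since $p/4>\epsilon$, we need $N>d/(8\gamma^2\eta)$.

*The second term.* Let $\eta=256\epsilon\le1/2$, and let $z$ be uniform on $\{1,\dots,d\}$. Split the page into top, middle and bottom parts, each with at least $\lfloor n/3\rfloor\ge4h$ positions. Relevance is $u$ in the middle part and $\eta u$ in the bottom part. In the top part it is

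$$\eta+(1-\eta)u\quad\text{if }\theta_z=1,\qquad\qquad\min\{2u,\ \eta+(1-\eta)u\}\quad\text{if }\theta_z=0.$$

On $[0,1]$, the relevance density is nondecreasing in the top part, constant in the middle and nonincreasing in the bottom. So the likelihood ratios are monotone, and both versions are 1-regular.

The two versions agree on pairs within a part and on middle–bottom pairs. They differ on a top–middle pair only if the top value of $u$ is below $\eta$ and the middle value falls in an interval of length at most $\eta$. This has probability at most $\eta^2$. They differ on a top–bottom pair $(u,u')$ exactly when $2u<\eta u'$, which has probability $\eta/4$. At least one eighth of all pairs are top–bottom pairs, so we may take $p=\eta/32$.

The user now clicks the slots after the first independently. The probability is $(1+\gamma)/2$ if the result is more relevant than the one displayed just above, and $(1-\gamma)/2$ otherwise. The gap is again $\gamma$.

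Results displayed next to each other have production positions fewer than $4h$ apart. So no top–bottom pair is ever adjacent, and at most $8h$ top–middle pairs are adjacent in any display. By the chain rule, a blind design gives divergence at most $4\gamma^2(N/d)\,8h\eta^2$. Since $p/4>\epsilon$, we need $N>d/(64\gamma^2h\eta^2)$.

A design that is not blind can choose among at most $16h^2$ top–middle pairs. The same calculation then applies with $16h^2$ in place of $8h$. □

For $h=1$ the two local bounds coincide. In this setting, FairPairs with the normalized learner is therefore optimal up to a constant among all methods that move results by at most one rank.

One might hope to assume only that higher positions tend to hold better results. This is not enough.

**Theorem 5.** *Let $n\ge12h$ and $0<\gamma\le1/2$. There are pages with independent results, two relevance functions, and users with gap $\gamma$ with the following properties. Under both functions, each position stochastically dominates all lower ones. Yet for every $N$, every $h$-local design and learner have expected error at least $1/64$ under one of the two.*

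*Proof.* Use the three parts and the users of the last construction, with a single bit $\theta$. Assign relevance as follows.

| | $u<1/2$ | $u\ge1/2$ |
|---|---|---|
| top | $1+\theta+u$ | $3+u$ |
| middle | $u$ | $3+u$ |
| bottom | $u$ | $2-\theta+u$ |

Each column is nonincreasing downward, which gives stochastic dominance. The bit $\theta$ affects only the order of top–bottom pairs. These are never adjacent, so the logs have the same law for both values of $\theta$. The two orders differ on a top–bottom pair with probability $1/4$. Hence the two errors of any output sum to at least $1/32$. □

## Practical Considerations

The guarantees concern reordering the $n$ results that users are shown. They say nothing about documents that the production ranker never retrieves. Like the original convergence theorem, they exclude ties in relevance. Although (7) does not involve $n$, the gap $\gamma$ will usually shrink on longer pages, since users pay less attention to low ranks.

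Part (c) of Theorem 3 requires the whole class to be regular. This is a property of the scores and the page distribution, and does not involve clicks. If the joint law of $z$ and the page is known, together with $\kappa$, irregular functions can be discarded in advance without losing $r$. Otherwise part (b) applies to the unrestricted class. For fixed $\kappa$, it multiplies the second term of (7) by $n/h$. We do not know whether that factor can be removed in general.

Our bounds count queries, and we do not claim that either learner is computationally efficient. However, Lemma 2 holds for every scoring function, however it was trained. Under Assumption 2, any method that orders compared pairs accurately inherits a guarantee for the whole page.

## Conclusions

We showed that preferences between neighbors determine the ideal ranking function when results are conditionally independent and regular. In that setting, one deployment of FairPairs suffices for any class of finite VC dimension containing the ideal function, with no parametric click model and no inserted documents. For finite regular classes with a uniform click gap and a fixed regularity constant, we determined up to constants how the worst-case number of queries depends on the distance by which a blind design may move results.
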